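\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PFG}{\textsc{Pull?}-1FG}

\title{NP-completeness of \PFG\ without Falls or Stacks,\\ and PSPACE-completeness with One Fall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the puzzle \PFG, an agent tries to reach an initially empty goal cell among fixed and movable blocks. It may optionally pull one block at a time, and the blocks obey gravity. We ask how much of the puzzle's difficulty comes from blocks falling or resting on one another. We prove that if an $n$-cell board can be solved without either, then it has such a solution with $O(n^3)$ moves, and that this version of the puzzle is NP-complete. Relaxing either restriction in one place changes the answer. The puzzle is PSPACE-complete on boards where no stack can form and at most one fall can ever occur. It is also PSPACE-complete when falls are forbidden but the board contains one stack of three blocks.
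\end{abstract}

\section{Introduction}

Motion planning among movable obstacles is hard even when the obstacles are unit squares on a grid. If blocks can be moved back and forth indefinitely, the usual outcome is PSPACE-completeness, as for Sokoban \cite{Cul} and, more recently, \textsc{Push}-1F and \textsc{Push}-1 \cite{Check,Push1}. For an agent that \emph{pulls} blocks, Ritt \cite{Ritt} proved NP-hardness, and Temprano \cite{Tem} studied restrictions on the direction of pulling. Ani et al.\ \cite{Pull} then proved PSPACE-completeness for a large family of variants, with and without gravity. One variant, \PFG, was shown only to be NP-hard.

The rules of \PFG\ are as follows. A rectangular board contains fixed blocks, movable blocks, an agent, and a goal cell, which is initially empty. Cells outside the board count as fixed. In one move the agent steps to an adjacent empty cell. If a movable block is directly behind it, the agent may pull that block into the cell it has just left. Unsupported movable blocks then fall; the agent does not. The board starts at rest. A downward pull is never available, and an upward pull is undone at once, so we treat it as a plain step. Thus all pulls are horizontal. From now on, ``block'' alone means a movable block.

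Gravity plays two different roles in \cite{Pull}. The PSPACE-hardness gadgets are reusable, so no block falls in their intended use. They rely on forced pulls, thin walls, or pulling two blocks at once. The NP-hardness gadgets for \PFG, in contrast, work by dropping blocks and piling them up. This suggests a question: \emph{how hard is \PFG\ if the blocks have to stay on the floor?} We distinguish two effects of gravity.
\begin{enumerate}
\item \textbf{Falls:} a move causes a block to drop.
\item \textbf{Stacks:} a block rests on another movable block.
\end{enumerate}
A play is \emph{flat} if neither ever occurs. \emph{Flat \PFG} asks whether a flat play reaches the goal. Table~\ref{tab:results} lists our results. Its second row implies that \PFG\ itself is PSPACE-complete, which answers the first open problem of \cite{Pull}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
\textbf{Falls} & \textbf{Stacks} & \textbf{Our result}\\
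\hline
none & none & $O(n^3)$ moves suffice [\S\ref{sec:np}]; NP-complete [\S\ref{sec:nphard}]\\
at most one & none & PSPACE-complete [\S\ref{sec:fall}]\\
none & one, of three blocks & PSPACE-complete [\S\ref{sec:stack}]\\
\hline
\end{tabular}
\caption{Reaching the goal in \PFG\ on a board with $n$ cells. The best published lower bound that we know is NP-hardness, with no limit on falls or stacks \cite{Pull}.}
\label{tab:results}
\end{table}

Some puzzles with gravity are known to be in NP because back-and-forth moves can be deleted from any play; see \cite{CY} and its references. That is not the reason here. It is PSPACE-complete to decide whether a flat play can bring both the agent and one given block to given cells (Corollary~\ref{cor:reconf}). Gaps of this kind between reachability and reconfiguration were known for abstract gadgets \cite{Trav}.

Our upper bound rests on showing that the agent never needs to give up access to a region it has reached. Once all these regions must stay connected, the blocks can be rearranged by the augmenting-path method for matroid intersection \cite{Law}. Katz, Rutter, and Woeginger \cite{KRW} used matroid intersection to find a connected setting of a \emph{switch graph}, and Kern, Firbas, and Sorge \cite{KFS} extended their result. Those problems are static: there is no agent and no sequence of moves. Our hardness proofs use the binary switches of \cite{KRW}, operated by an agent inside the graph.

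Section~\ref{sec:np} proves the upper bound. Section~\ref{sec:nphard} proves NP-hardness from a planar version of 3SAT due to Pilz \cite{Pilz}. Section~\ref{sec:pspace} proves both PSPACE-completeness results from Nondeterministic Constraint Logic \cite{HD}.

\section{Flat \PFG\ is in NP}
\label{sec:np}

We first bound the length of solutions in a game on graphs, and then show that this game captures flat plays.

\subsection{Hauling Blocks along Rails}

A \emph{rail system} is a multigraph $G=(V,E)$ with a family of vertex-disjoint paths called \emph{rails}. A configuration places any number of blocks on each rail edge, at most one block on each rail vertex, and the agent on an unoccupied vertex. Deleting the occupied edges and vertices gives the \emph{free graph}. The vertex set $K$ of the agent's component of the free graph is its \emph{territory}.

In a \emph{haul}, the agent walks to a vertex $w\in K$ and chooses an unoccupied rail edge $vw$, the \emph{destination}. The \emph{source} is the first occupied vertex or edge found by following the rail from $w$ toward $v$ and beyond. The source must exist, and if it is a vertex then it must be $v$. One block moves from the source to the destination, and the agent ends at $w$. A \emph{solution} is a sequence of hauls after which the territory contains a given goal vertex.

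A haul is \emph{lossless} if the new territory contains the old one, and \emph{lossy} otherwise. We use three simple facts.
\begin{itemize}
\item[(H1)] A haul from a vertex only enlarges the free graph, so it is lossless. A haul from an edge deletes its destination from the free graph and adds at most its source. It is lossless exactly when the ends of the destination are connected afterward.
\item[(H2)] Suppose a lossless haul from an edge adds no edge with both ends in $K$ to the free graph. Then its destination was not a bridge of the free graph. Indeed, at most one edge leaves $K$ afterward, and it cannot help to reconnect $K$.
\item[(H3)] Once a block has been hauled, it is always alone on an edge whose ends are unoccupied.
\end{itemize}

\begin{lemma}\label{lem:lossless}
A rail system that has a solution has one in which every haul is lossless.
\end{lemma}

\begin{proof}
We reduce the number of lossy hauls by postponing the last one, $h$. Let $e$ be its source edge, let $f=vw$ be its destination, and let $P$ be the part of the rail strictly between $e$ and $f$. Thus $P$ contains $v$ and one end of $e$. Let $C_0,C_1,\dots$ be the configurations from just after $h$ onward, with territories $K_0\subseteq K_1\subseteq\cdots$, and let $h_i$ lead from $C_{i-1}$ to $C_i$. By (H1), $w\in K_0$ and $v\notin K_0$. Let $j$ be the first index with $v\in K_j$, or $j=\infty$ if there is none.

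By induction on $i\le j$, the path $P$ is unoccupied in $C_{i-1}$ and disjoint from $K_{i-1}$, so the destination of $h_i$ is neither $e$ nor an edge of $P$. If the source of such an $h_i$ is $f$, then $v\in K_i$ and hence $i=j$.

Let $C_i'$ be $C_i$ with the block on $f$ put back on $e$. Apart from a walk by the agent, $C_0'$ is the configuration before $h$. The free graph of $C_i'$ contains that of $C_i$, except possibly for $e$. For $i<j$ the edge $e$ has an end outside $K_i$, so all free paths within $K_i$ survive in $C_i'$.

Hence every $h_i$ with $i\le j$ and with source other than $f$ is legal in $C_{i-1}'$ and leads to $C_i'$. It is also lossless there. This needs checking only for a haul from an edge. If $i<j$, the ends of its destination are connected within $K_i$. If $i=j$, the haul enlarged the territory, so by (H2) these ends are joined within $K_{j-1}$ by a path that avoids the destination.

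Now omit $h$ and perform the hauls $h_i$ with $i<j$. If $j=\infty$, this is already a solution. If the source of $h_j$ is not $f$, perform $h_j$ and then $h$. This produces the blocks and territory of $C_j$, and $h$ is now lossless because $v,w\in K_j$. If the source of $h_j$ is $f$, haul from $e$ directly to the destination of $h_j$. This produces $C_j$, and it is lossless because both ends of that destination lie in $K_j$. In either case, continue with $h_{j+1}$.
\end{proof}

\subsection{Shortening Lossless Solutions}

Call a rail edge \emph{inner} if both its ends lie in the territory and it carries at most one block. A \emph{segment} is a maximal run of inner edges along a rail. An inner edge is \emph{spare} if it is unoccupied and is not a bridge of the free graph.

Two configurations are \emph{similar} if they have the same territory, the same inner edges, the same number of blocks on each segment, and the same number of blocks on every vertex and every edge that is not inner. A lossless haul from an inner edge stays within one segment and leads to a similar configuration.

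\begin{lemma}\label{lem:shift}
Let $f$ be a spare edge of a segment $S$. Let $e$ be an occupied edge that lies in $S$ or is next to $S$ on its rail. Then at most $|S|$ lossless hauls have the net effect of moving one block from $e$ to $f$.
\end{lemma}

\begin{proof}
Put $e_0=f$, and let $e_1,\dots,e_k=e$ be the occupied edges met on the way from $f$ to $e$. For $i=1,\dots,k$, haul from $e_i$ to $e_{i-1}$. The original free graph minus $f$ survives throughout, so the territory stays connected.
\end{proof}

The next lemma is an augmenting-path argument for the intersection of a graphic matroid and a partition matroid \cite{Law}. We give it in full because the agent must carry out the exchanges one at a time.

\begin{lemma}\label{lem:exchange}
Let $C$ and $C'$ be similar, and suppose the segment $S$ has a spare edge in $C$. Then at most $|E|-|S|$ lossless hauls lead from $C'$ to a similar configuration in which $S$ has a spare edge.
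\end{lemma}

\begin{proof}
Form the multigraph on $K$ with the inner edges and the non-rail edges, and contract the non-rail edges. In the result, choose a spanning tree $T$ whose edges are unoccupied in $C'$. Choose also a spanning tree $T^*$ whose edges are unoccupied in $C$ and which avoids the given spare edge. Let $r(R)$ be the number of unoccupied edges of a segment $R$; it is the same in $C$ and $C'$.

Call a segment \emph{slack} if, in $C'$, it has an unoccupied edge outside $T$. Such an edge is spare. For $a\notin T$, let $Z(a)$ be the cycle in $T+a$. Draw an arc $R\to R'$ between segments if $b\in Z(a)$ for some $a\in R\setminus T$ and $b\in R'\cap T$. Let $A$ be the union of the segments reachable from slack segments, including the slack segments themselves. Every edge of $A$ is spanned by $T\cap A$, so $|T^*\cap A|\le|T\cap A|$. Therefore
\[
|T^*\setminus A|\ \ge\ |T\setminus A|\ =\sum_{R\not\subseteq A}r(R).
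\]
But $|T^*\cap R|\le r(R)$ for every $R$, with strict inequality for $S$. Hence $S\subseteq A$.

Take a shortest path $R_0\to\dots\to R_d=S$ from a slack segment, with witnesses $a_i\in R_{i-1}\setminus T$ and $b_i\in R_i\cap T$. Then
\begin{equation}\label{eq:chain}
b_i\in Z(a_i),\qquad b_j\notin Z(a_i)\quad\text{for } j>i.
\end{equation}
If $d=0$, we are done. Otherwise, if $a_1$ is occupied, use Lemma~\ref{lem:shift} to move its block to an unoccupied edge of $R_0\setminus T$. Replace $T$ by $T+a_1-b_1$. Now $R_1$ is slack. For $i\ge2$, the new cycle of $a_i$ is $Z(a_i)$ or $Z(a_i)\mathbin{\triangle}Z(a_1)$. Since $Z(a_1)$ contains none of $b_2,\dots,b_d$, condition \eqref{eq:chain} still holds for $i\ge 2$. Repeating this step makes $S$ slack after at most $|R_0|+\dots+|R_{d-1}|$ hauls.
\end{proof}

\begin{theorem}\label{thm:rail}
A solvable rail system with $b$ blocks has a solution of at most $(b+|V|)\,|E|$ hauls, all lossless.
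\end{theorem}

\begin{proof}
Take a lossless solution. Call a haul \emph{essential} if its source is not an inner edge. The source of an essential haul is a vertex, an edge with several blocks, an edge with an occupied end, or an edge with one block and an unoccupied end outside the territory. In the first three cases, a block moves for the first time, by (H3). In the last case, the territory grows. So there are at most $b+|V|$ essential hauls.

We build a new solution whose configuration stays similar to that of the old one. Skip every inessential haul. Copy every haul from a vertex; its destination is not inner, so it is unoccupied in both configurations.

Now consider an essential haul from an edge $e$. Its destination lies in a segment $S$ next to $e$, and is spare by (H2). Use Lemma~\ref{lem:exchange} to obtain a spare edge in $S$, and Lemma~\ref{lem:shift} to move a block from $e$ onto it. This takes at most $|E|$ hauls.

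After each essential haul, the old territory is still connected in both configurations. They agree outside the old segments, and they have equally many blocks on each old segment, at most one per edge. They therefore have the same new territory and are again similar.
\end{proof}

\subsection{From Boards to Rails}

Fix a board with no stacks. We stop a flat solution when it first reaches the goal, so no block ever enters the goal cell.

A \emph{floor cell} is a nonfixed cell, other than the goal, directly above a fixed cell. All other nonfixed cells are \emph{air}. A \emph{room} is a connected component of air, and a \emph{shelf} is a maximal horizontal run of floor cells. In a flat solution, every block stays on its shelf.

\paragraph{Markers.}
Number the cells of a shelf $1,\dots,m$, and its two horizontal neighbors $0$ and $m+1$. Each neighbor, and each cell directly above the shelf, is fixed or air. An \emph{opening} is a maximal interval $[a,b]$ of shelf cells with air above them. In each opening, place \emph{markers} at
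\[
a,\ a+2,\ \dots,\ b\quad\text{if $b-a$ is even},\qquad
a+\tfrac12,\ a+\tfrac52,\ \dots,\ b-\tfrac12\quad\text{if $b-a$ is odd}.
\]
Add a marker at $0$ unless $1$ is a marker, and at $m+1$ unless $m$ is a marker. These rules are symmetric under reflection, so we discuss only rightward pulls. Distinct openings are separated by at least one cell. Hence consecutive markers $\mu<\nu$ with $\mu\ge1$ satisfy
\begin{equation}\label{eq:space}
\lfloor\mu\rfloor+2\le\lfloor\nu\rfloor .
\end{equation}
This leaves room for one block and the agent. It is where the proof needs strength one and the absence of thin walls.

\paragraph{The rail system.}
The vertices are the rooms and the markers. The markers of each shelf, in order, form a rail. Join each marker of an opening to the room above it. If cell $0$ is air, join the leftmost marker to its room, and likewise on the right. A block standing on a marker occupies that vertex. Any other block occupies the edge between the markers on either side of it. We call this the \emph{exact image} of the board.

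The goal vertex is the room containing the goal. The agent starts in any room it can walk to. If there is no such room, the board has no solution: an agent shut inside part of a shelf can only shrink that part by pulling.

\paragraph{Gaps.}
A \emph{gap} of a shelf is a maximal run of empty cells among $0,\dots,m+1$, where the agent's cell counts as empty. A gap \emph{touches} a room if it contains a cell of the room or a shelf cell directly below the room. It \emph{meets} a marker if it contains a cell within distance $\frac12$ of the marker. The exact image has the following properties.
\begin{itemize}
\item[(G1)] The markers met by one gap are connected by unoccupied rail, and the gap touches every room joined to them.
\item[(G2)] A gap that touches a room meets a marker joined to that room, with one exception. The gap may be a single cell that touches only this room, with every adjacent block on the shelf standing on a marker.
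\item[(G3)] Two rooms are connected by empty cells if and only if they are connected in the free graph. Moreover, a free path whose ends are rooms, or markers met by gaps, gives a walk between those rooms or gaps.
\end{itemize}

Property (G1) is immediate. For (G2), a cell of an opening is either within $\frac12$ of one of its markers or directly between two of them. Likewise, cell $0$ is either the leftmost marker or next to it.

For (G3), a walk from one room to another passes through gaps that touch two rooms, so (G1) and (G2) turn it into a free path. Conversely, an unoccupied marker met by no gap lies on a fixed cell or between two adjacent blocks. It has degree at most one in the free graph, so no path passes through it. Two other markers joined by a free rail edge are met by the same gap, and (G1) handles the non-rail edges.

\begin{lemma}\label{lem:down}
If the board has a flat solution, then its rail system has a solution.
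\end{lemma}

\begin{proof}
We follow the play using a \emph{delayed image}. It equals the exact image, except that a block which has been pulled onto a marker is still counted on the edge it came from. By \eqref{eq:space}, it did come from an edge at that marker. The free graph of the delayed image contains that of the exact image, and initially the two images agree. We maintain the invariant that every room the agent can walk to lies in the territory.

Consider a pull from $x$ to $x+1$, and let $\Gamma$ be the gap starting at $x+2$ afterward. The gap $\Gamma$ touches some room $R$, since otherwise the agent is shut in forever. The agent can walk to $R$ both before and after the pull. If the delayed image does not change, then $R$ stays in the territory, and (G3) preserves the invariant.

Otherwise there is a marker $\mu\in\{x,x+\frac12\}$, and the block passes from $\mu$, or from the edge left of $\mu$, to the edge $\mu\nu$ on its right. By \eqref{eq:space}, $x+1$ is not a marker. So (G2) shows that $\Gamma$ meets a marker $\rho\ge\nu$ joined to $R$. Since $x+2\le\lfloor\nu\rfloor\le\lfloor\rho\rfloor$, the gap $\Gamma$ contains $\lfloor\nu\rfloor$. Thus $\mu\nu$ was unoccupied before the pull, and by (G1), $\nu$ is connected to $R$ both before and after it. The change is therefore a legal haul ending at $\nu$. It keeps $R$ in the territory, so (G3) again preserves the invariant.
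\end{proof}

\begin{lemma}\label{lem:up}
On a board with $n$ cells, any sequence of lossless hauls can be carried out by a flat play with $O(n)$ moves per haul.
\end{lemma}

\begin{proof}
We keep the rail configuration equal to the exact image. We also keep the agent in the room, or in the gap meeting the marker, where the rail agent stands.

Consider a rightward haul with destination $\mu\nu$. There is a block at or left of $\mu$, so $\mu\ge1$. The marker $\nu$ is not on a fixed cell, since otherwise the haul would shrink the territory to $\{\nu\}$. Let $x\le\lfloor\mu\rfloor$ be the rightmost block of the source. All cells from $x+1$ to $\lfloor\nu\rfloor$ are empty, and by (G3) the agent can walk to them. It then pulls the block from $x$ to $\lfloor\mu\rfloor+1$. By \eqref{eq:space}, there is room to do so, the block ends on a floor cell strictly between $\mu$ and $\nu$, and the agent ends in the gap meeting $\nu$.
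\end{proof}

\begin{theorem}\label{thm:np}
If an $n$-cell \PFG\ board with an initially empty goal cell has a flat solution, then it has one with $O(n^3)$ moves. Hence flat \PFG\ is in NP.
\end{theorem}

\begin{proof}
The rail system has $O(n)$ vertices, edges, and blocks. Apply Lemma~\ref{lem:down}, Theorem~\ref{thm:rail}, and Lemma~\ref{lem:up}, and finish with a walk to the goal.
\end{proof}

The starting room never leaves the territory in this solution, which gives a further consequence.

\begin{corollary}
Suppose a board has a flat solution and the agent starts in an air cell. Then some flat play ends with a path of empty cells from the start to the goal.
\end{corollary}

So a flat traversal between two vertical corridors can always be replaced by one that leaves the way open in both directions. In particular, the diodes, toggles, and self-closing doors used in \cite{Pull} have no flat counterparts in \PFG.

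\section{Flat \PFG\ is NP-hard}
\label{sec:nphard}

In the figures, \texttt{\#} is a fixed block, \texttt{O} is a movable block, a dot is an empty cell, and a letter is an empty cell where a corridor attaches. Columns are numbered from $0$.

\begin{figure}[ht]
\centering
\begin{minipage}{0.3\textwidth}
\begin{verbatim}
# a # p # b #
# . . . O . #
# # # # # # #
\end{verbatim}
\end{minipage}
\begin{minipage}{0.35\textwidth}
\begin{verbatim}
# T # # # v # # # F #
# . # . . . . . # . #
# O O . . . . . O O #
# # # # # # # # # # #
\end{verbatim}
\end{minipage}
\caption{Left: a switch $(p;a,b)$, set to $a$. Right: the variable gadget.}
\label{fig:switch}
\end{figure}

\paragraph{Switch.}
A \emph{switch} $(p;a,b)$ has a \emph{pivot} $p$ and is set to one of its two \emph{ends} $a,b$. It provides a two-way \emph{link} between the pivot and that end. An agent standing at that end may \emph{flip} the switch to the other end. The agent stays where it is.

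Figure~\ref{fig:switch} implements this rule. The block can stand only in columns $2$, $3$, and $4$. In column $4$ it leaves $p$ connected to $a$, and in column $2$ it leaves $p$ connected to $b$. Pulling it into column $2$ leaves the agent on the side of $a$, and symmetrically for column $4$. In column $3$ it separates all three corridors, and we regard the switch as keeping its previous setting.

A \emph{network} consists of vertices and of gadgets attached to them. As before, the \emph{territory} is the set of vertices the agent can walk to. If the incidence graph of vertices and gadgets is planar, we obtain a board of polynomial size by drawing each vertex as a tree of corridors. Corridors may run in any direction because the agent does not fall. A gadget with three corridors can be reflected to match either cyclic order.

\paragraph{Latch.}
A \emph{latch from $u$ to $w$} is a switch $(u;u,w)$, initially set to $u$. An agent at $u$ can open it, creating the link $uw$. It cannot be open before the agent has visited $u$.

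\paragraph{Variable Gadget.}
An agent entering the variable gadget of Figure~\ref{fig:switch} at $v$ can pull the two left blocks to columns $6$ and $4$. This clears a path from $v$ to $T$. Symmetrically, it can clear a path to $F$.

Suppose the first visits to $T$ and $F$ can only be made through this gadget. Then the agent cannot visit both. When it first stands in the bottom row left of all four blocks, it has come down from the wide opening, so the leftmost block is in column $4$ or beyond. Symmetrically, when it first stands right of all four, the rightmost block is in column $6$ or before. At the later of these two moments, all four blocks have moved. A pull leaves both horizontal neighbors of the pulled block empty, so no two of the blocks are now adjacent. If the later moment is the one on the left, the blocks are in columns at least $4,6,8,10$, which is impossible. The other case is symmetric.

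\begin{theorem}
Flat \PFG\ is NP-complete, even on boards where every play is flat.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:np} gives membership in NP. Pilz \cite[Theorem~10]{Pilz} showed that 3SAT is NP-complete under the following restriction. The incidence graph is drawn in the plane, without crossings, together with a cycle through all variables and then all clauses. Positive occurrences lie inside the cycle, and negative occurrences lie outside. As in the framework of \cite{Nin}, our agent first sets the variables and then checks the clauses.

Let the variables be $x_1,\dots,x_k$ and the clauses be $1,\dots,m$, in order along the cycle. Create vertices $v_1,\dots,v_{k+1}=w_1,w_2,\dots,w_{m+1}$, and one vertex for each literal. The agent starts at $v_1$, and the goal is $w_{m+1}$.

Attach a variable gadget to $v_i$, $x_i$, and $\bar x_i$, and add latches from both literals to $v_{i+1}$. For each clause $j$ and each sign $s\in\{+,-\}$, add
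\begin{itemize}
\item vertices $a_j^s,b_j^s$ and a switch $(b_j^s;a_j^s,w_{j+1})$, initially set to $a_j^s$;
\item a latch from $w_j$ to $a_j^s$; and
\item a latch to $b_j^s$ from each literal of sign $s$ in clause $j$.
\end{itemize}
Each variable and each clause becomes two parallel branches along the cycle. Putting the positive branch inside and the negative branch outside makes the network planar. No gadget permits a fall or a stack.

Given a satisfying assignment, the agent visits the true literals in order and opens all their latches. At $w_j$ it chooses the sign $s$ of a true literal of clause $j$, opens the latch to $a_j^s$, and flips the switch there. It walks back through $w_j$ to that literal, and then through $b_j^s$ to $w_{j+1}$. None of the links used on this return trip is ever removed, so it can continue to the goal.

Conversely, a literal can first be entered only through its variable gadget, so the visited literals are consistent. Consider the first visit to $w_{j+1}$. The agent arrives from some $b_j^s$, and the latest flip of that switch was made at $a_j^s$. Since that flip, the agent has left $a_j^s$, necessarily by the latch from $w_j$. It has also entered $b_j^s$, necessarily by a latch from a literal. So it has visited both $w_j$ and a literal of clause $j$. By downward induction on $j$, the visited literals satisfy every clause.
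\end{proof}

\section{One Fall or One Stack Makes \PFG\ PSPACE-complete}
\label{sec:pspace}

All problems in this section are in PSPACE by the usual argument \cite{Pull}: guess the moves and apply Savitch's theorem. For hardness, we build a network of switches whose links form a spanning tree. A \emph{tree sequence} is a sequence of flips after each of which the links still form a spanning tree. The agent can perform any tree sequence, because it can always reach every vertex. Other flips gain it nothing.

\begin{lemma}\label{lem:agent}
In a network of switches:
\begin{enumerate}
\item[(a)] If the links in the territory form a tree, then they always will, and the territory never grows.
\item[(b)] Suppose the links initially form a spanning tree. Then at any time, some tree sequence gives the current settings to all switches whose pivots lie in the territory.
\end{enumerate}
\end{lemma}

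\begin{proof}
Suppose the agent, standing at $a$, replaces the link $pa$ by $pb$. Removing $pa$ splits the territory into two subtrees; let $K_a$ be the one containing $a$. If $b\in K_a$, the territory is unchanged and is again a tree. Otherwise the territory becomes $K_a$. This proves (a).

For (b), use induction. The spanning tree given by the tree sequence contains every link of the territory. In the first case above, it contains the path from $a$ to $b$ in $K_a$, so we can append the same flip. In the second case, $p$ leaves the territory, and we keep the sequence as it is.
\end{proof}

\subsection{Nondeterministic Constraint Logic}

We use Nondeterministic Constraint Logic (NCL) in the following form. At each vertex of a connected plane cubic graph, the edges are partitioned into \emph{groups}. An OR vertex has three groups of one edge. An AND vertex has one group of one edge and one of two edges. An orientation is \emph{legal} if every vertex has a group whose edges all point to it. Given a legal orientation and a target edge, it is PSPACE-complete to decide whether the target can be reversed by a sequence of single-edge reversals through legal orientations \cite{HD}.

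Subdivide every edge by seven new vertices, each with two groups of one edge, and orient the new edges like the original. Call the result $H$. The original vertices and the fourth new vertex of each edge are \emph{junctions}. The other new vertices are \emph{relays}, and the second and sixth are \emph{middle} relays. On the target edge, let $\rho$ be the relay next to the head. Let $q^-$ be the edge of $H$ that initially enters $\rho$, and $q^+$ the edge that initially leaves it.

Subdivision does not change the answer, for the same reason as in Viglietta's asynchronous NCL \cite{Vig}. An original reversal can be simulated by reversing the eight new edges in turn, starting at the head. So in a yes-instance, $q^+$ and $q^-$ can both be reversed.

Conversely, the seven new vertices need seven of the eight edges, so at most one of the eight points to an original vertex. Orient each original edge toward the endpoint that most recently received its new edge. This turns a legal sequence in $H$ into a legal sequence in the original graph. If $q^+$ is ever reversed, the head of the target is satisfied without it, and we have a yes-instance.

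\subsection{NCL Gadgets from Switches}

We construct a network $N$. It has a \emph{ground} vertex for each face of $H$, and a vertex $q$ for each edge $q$ of $H$. The gadget at each end of $q$ provides a vertex called the \emph{socket} of $q$. The \emph{edge switch} $[q]$ has pivot $q$, and its ends are the two sockets. We say that $q$ \emph{points to} the gadget whose socket is selected. Below, $g$ denotes the ground of the face that the switch in question borders in the drawing described afterward.

\paragraph{Relay Gadget.}
A relay with edges $q,q'$ has one new vertex $c$, its \emph{center}, which is the socket of both edges. It has one switch $\sigma=(g;q,q')$, its \emph{selector}. The relay \emph{holds} the edge to which its selector is set.

\paragraph{Junction Gadget.}
A junction has one \emph{arm} for each group, indexed cyclically by $i$. The arm for a group $q_1,\dots,q_r$, where $r\le2$, has new vertices $p_i,z_i,c_i$. The socket of $q_1$ is $c_i$. If $r=2$, the socket of $q_2$ is the vertex $q_1$. The arm has three switches:
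\[
\sigma_i=(p_i;z_i,q_r),\qquad \alpha_i=(z_i;c_i,g),\qquad \beta_i=(p_i;p_{i+1},z_i).
\]
We call $\sigma_i$ a selector too. Four of the eight settings are intended; they are the \emph{phases} in Table~\ref{tab:phases}. An arm in phase $1$, $2$, or $3$ \emph{holds} all edges of its group.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|l}
Phase & $\sigma_i$ & $\alpha_i$ & $\beta_i$ & Links, directed toward the root\\
\hline
0 & $z_i$ & $c_i$ & $p_{i+1}$ & $c_i\to z_i\to p_i\to p_{i+1}$\\
1 & $q_r$ & $c_i$ & $p_{i+1}$ & $z_i\to c_i\leadsto p_i\to p_{i+1}$\\
2 & $q_r$ & $g$ & $p_{i+1}$ & $c_i\leadsto p_i\to p_{i+1}$ and $z_i\to g$\\
3 & $q_r$ & $g$ & $z_i$ & $c_i\leadsto p_i\to z_i\to g$
\end{tabular}
\caption{Phases of an arm. Here $c_i\leadsto p_i$ stands for $c_i\to q_1\to\dots\to q_r\to p_i$.}
\label{tab:phases}
\end{table}

\paragraph{Planarity.}
Ignore the grounds for the moment. In the incidence graph, a relay is the cycle
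\[
\sigma,\ q,\ [q],\ c,\ [q'],\ q'.
\]
A junction is the cycle obtained by concatenating, over all its arms, the paths
\[
p_i,\ \sigma_i,\ q_r,\ [q_r],\ \dots,\ q_1,\ [q_1],\ c_i,\ \alpha_i,\ z_i,\ \beta_i,
\]
together with the noncrossing chords $\sigma_iz_i$ and $p_i\beta_i$. Draw each cycle as the boundary of a disk, with its chords inside. Draw the junctions at original vertices clockwise and the other junctions counterclockwise. Number their groups and edges to match the embedding of $H$.

Neighboring disks share a side $q[q]$, and they can be glued if they put $q$ on the same side of the edge. Travel along an original edge. The first junction has $q$ on the left. Draw the next three relays with their edge vertices and selectors on the left and their centers on the right. The counterclockwise junction has its first edge vertex on the left and its second on the right. Draw the last three relays with their edge vertices and selectors on the right. This matches the final junction.

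Each relay selector and each $\alpha_i$ now borders one face of $H$, and we attach it to the ground of that face. The network is planar, and each run of three consecutive relays uses a single ground.

\paragraph{Connecting the Grounds.}
Choose a rooted spanning tree of the dual of the original graph. The ground of the root face is the \emph{root} of $N$. Suppose a face $F$ is separated from its parent $F'$ by the tree's chosen edge. One of the two middle relays on that edge has its selector on $F'$ and its center on $F$. Identify this center with the ground of $F$. The network remains planar.

\medskip
Call a state of $N$ \emph{sound} if every arm is in one of the four phases, every junction has an arm in phase $3$, and every held edge points to the gadget that holds it. A sound state orients $H$ legally. Conversely, every legal orientation comes from a sound state: let each relay hold an incoming edge, and at each junction put one fully incoming group in phase $3$ and the rest in phase $0$. We start $N$ in such a state for the initial orientation.

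\begin{lemma}\label{lem:tree}
In a sound state, the links form a spanning tree. If $q$ joins gadgets $X$ and $Y$, then the path from the socket of $q$ in $Y$ to the root uses no selector of $X$.
\end{lemma}

\begin{proof}
Direct the links of each arm, including those of its held edges, as in Table~\ref{tab:phases}. In a relay holding $q$, use $c\to q\to g$. Direct the link of each unheld edge from its pivot to its socket. Every vertex except the root now has exactly one outgoing link. Following these links leads to a ground, because each junction has an arm in phase $3$. From there they lead through middle relays, up the dual tree, to the root. So the links form a spanning tree.

Now start at the socket of $q$ in $Y$. The path reaches a ground within $Y$, with one exception. The socket may be an edge vertex $q_1$ that points to a relay $Z\ne X$, in which case the path reaches a ground within $Z$. Afterward it uses only middle relays. This proves the claim unless $X$ is a middle relay. In that case $Y$ is a relay with the same ground $g$. The path goes through the selector of $Y$ to $g$ and then toward the root, whereas the selector of $X$ leads to a child of $g$.
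\end{proof}

\begin{lemma}\label{lem:sound}
A flip from a sound state yields a spanning tree if and only if it yields a sound state.
\end{lemma}

\begin{proof}
One direction is Lemma~\ref{lem:tree}. For the other, a flip can destroy soundness in four ways. We say that a vertex is \emph{below} a link if its path to the root uses that link.

\emph{A held edge $q$ is flipped.} Its socket in the holder $X$ is a child of $q$ and lies below a selector of $X$. The flip detaches the subtree of this socket. The new link joins $q$ to the other socket, which is not in that subtree by Lemma~\ref{lem:tree}. The links become disconnected.

\emph{A selector of $X$ is flipped so as to hold an edge that points away from $X$.} The new end of the selector is connected, by one or two links of edge switches, to the socket of such an edge in a neighboring gadget. By Lemma~\ref{lem:tree}, it is not below the selector's old link. Neither is the pivot. So the vertices below the old link become disconnected.

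\emph{The only arm of a junction in phase $3$ moves to phase $2$.} The links $p_ip_{i+1}$ then form a cycle, possibly of length two.

\emph{An arm leaves the four phases.} There are four possible new settings of $(\sigma_i,\alpha_i,\beta_i)$.
\begin{itemize}
\item The settings $(z_i,c_i,z_i)$ and $(z_i,g,z_i)$ contain the link $p_iz_i$ twice.
\item The setting $(q_r,c_i,z_i)$ arises from phase $1$ or $3$. It contains the cycle $p_i,q_r,\dots,q_1,c_i,z_i$.
\item The setting $(z_i,g,p_{i+1})$ arises from phase $0$ or $2$, so another arm is in phase $3$. Both $p_i$ and $g$ reach the root without using $z_i$, and the path $p_i,z_i,g$ closes a cycle.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:ncl}
The selector of $\rho$ is initially set to $q^-$. If a tree sequence sets it to $q^+$, then the NCL instance is a yes-instance. In a yes-instance, some tree sequence reaches a sound state in which this selector is set to $q^+$ and $q^-$ points away from $\rho$.
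\end{lemma}

\begin{proof}
Initially $q^-$ is the only edge pointing to $\rho$, so it is held. By Lemma~\ref{lem:sound}, a tree sequence stays sound and hence gives a legal sequence in $H$. If $\rho$ comes to hold $q^+$, then $q^+$ has been reversed.

For the last claim, it suffices to simulate one legal reversal of an edge $q$ in $H$. If $q$ is unheld, flip $[q]$. Otherwise its holder has another group pointing entirely inward. At a relay, flip the selector. At a junction, advance that group's arm to phase $3$, and then return the arm of $q$ to phase $0$. Now $q$ is unheld, and we flip $[q]$. All intermediate states are sound.
\end{proof}

\begin{corollary}\label{cor:reconf}
In \PFG, it is PSPACE-complete to decide whether a flat play can end with the agent on a given cell and a given block on another given cell.
\end{corollary}

\begin{proof}
In the board for $N$, ask for the selector of $\rho$ to be set to $q^+$ while the agent is at its pivot. Apply Lemmas~\ref{lem:agent}(b) and~\ref{lem:ncl}.
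\end{proof}

It remains to make the goal reachable exactly when this selector can be flipped in a tree sequence. By Theorem~\ref{thm:np}, flat gadgets cannot do this unless NP $=$ PSPACE. Either gadget in Figure~\ref{fig:tests} can.

\begin{figure}[ht]
\centering
\begin{minipage}{0.25\textwidth}
\begin{verbatim}
# d # g #
# O . . #
# # . # #
# # . . #
# # # s #
\end{verbatim}
\end{minipage}
\begin{minipage}{0.38\textwidth}
\begin{verbatim}
# d # # # a # p # b # #
# . # # # . . . O . . #
# . . . # # # # O . . #
# . . . . . . . O # # #
# # # # # # # # # # # #
\end{verbatim}
\end{minipage}
\caption{Left: the drop gadget. Right: the stack gadget.}
\label{fig:tests}
\end{figure}

\subsection{One Fall}
\label{sec:fall}

\paragraph{Drop Gadget.}
Initially the drop gadget links $g$ to $s$, and $d$ is a dead end. The only available pull moves the block one cell to the right, after which it falls two cells and can never be pulled again. This \emph{drop} replaces the link $gs$ by the link $gd$ and leaves the agent at $g$.

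\begin{theorem}\label{thm:fall}
\PFG\ is PSPACE-complete, even on boards where no play creates a stack and no play has more than one fall.
\end{theorem}

\begin{proof}
Let $(g;q^-,q^+)$ be the selector of $\rho$. Add vertices $s$, $d$, and $t$ to $N$, where $t$ is the goal. Change the pivot of this selector from $g$ to $s$, and attach a drop gadget to $g$, $s$, and $d$. Add a \emph{final switch} $(q^-;d,t)$, initially set to $d$. The agent starts at $g$.

Let $\rho'$ be the relay at the other end of $q^-$. The selectors of $\rho$ and $\rho'$, together with $g$ and $q^-$, bound a face of the incidence graph of $N$. The drop gadget and $s$ subdivide one side of this face, and the other new parts fit inside it. So the network is planar. Each gadget contains one block, and only the block in the drop gadget can fall.

In a yes-instance, the agent first reaches the state of Lemma~\ref{lem:ncl}. Now $q^-$ is connected to $g$ through $\rho'$, without using $s$. The agent makes the drop, walks to $d$, and flips the final switch. It then walks through $g$ and $q^-$ to $t$.

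Conversely, any solution must flip the final switch. Doing so before the drop would strand the agent at $d$, so the drop comes first. Until then, the play is a play in $N$, with $s$ acting as part of $g$ and with $d$ as an extra leaf. Just before the drop, the territory is a tree containing $g$ and $s$ but not $t$.

Suppose the selector of $\rho$ is set to $q^-$ at this moment. Then the territory contains the path $g,s,q^-,d$, so replacing $gs$ by $gd$ leaves a tree on the same vertices. By Lemma~\ref{lem:agent}(a), the agent never reaches $t$. Hence the selector is set to $q^+$, and Lemmas~\ref{lem:agent}(b) and~\ref{lem:ncl} show that we have a yes-instance.
\end{proof}

\subsection{One Stack}
\label{sec:stack}

\paragraph{Stack Gadget.}
When falls are forbidden, the three blocks of the stack must be removed from the top down. Until the middle block moves, $d$ is a dead end and the top block stays in columns $6$, $7$, and $8$. During this time the gadget acts as a switch $(p;a,b)$, which we regard as set to $b$ whenever the top block is off the stack. Indeed, pulling that block off the stack leaves the agent on the side of $a$, and pulling it back leaves the agent on the side of $b$. In column $6$ it leaves $p$ connected to $b$, and in column $7$ it separates all the corridors.

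\begin{theorem}
It is PSPACE-complete to decide whether a \PFG\ board has a solution without falls, even if the board initially has just one stack, of three blocks.
\end{theorem}

\begin{proof}
In $N$, replace the selector of $\rho$ by a stack gadget with $p=g$, $a=q^-$, $b=q^+$, and a new vertex $d$. Add a goal vertex $t$ and a final switch $(b;d,t)$, initially set to $d$. The corridors $b$ and $d$ are consecutive around the gadget, so this can be drawn in the plane. The agent starts at $g$.

In a yes-instance, the agent uses a tree sequence to bring the top block to column $6$. It enters at $b$ and pulls the middle block to column $9$. It then passes through the final switch to $d$, pulls the bottom block to column $2$, and climbs over it. This clears a second route from $d$ to $b$, through column $8$. The agent flips the final switch at $d$ and takes this route to $b$, and then to $t$. No block falls.

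Conversely, flipping the final switch before the middle block has moved strands the agent at $d$. So in any solution the middle block moves first, and until then the play is a play in $N$ with an extra leaf. When the middle block first moves, the top block is off the stack and the agent is at $b$. Thus the selector is set to $q^+$ and its pivot is in the territory. Lemmas~\ref{lem:agent}(b) and~\ref{lem:ncl} show that we have a yes-instance.
\end{proof}

\section{Open Problems}

The boundary between NP and PSPACE could be drawn more finely.
\begin{enumerate}
\item Is \PFG\ without falls in NP if stacks never contain more than two blocks?
\item The block in Theorem~\ref{thm:fall} falls two cells. Does a single fall of one cell suffice for PSPACE-hardness?
\item What is the worst-case length of a shortest flat solution? Theorem~\ref{thm:np} gives $O(n^3)$, and we do not know a matching lower bound.
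\end{enumerate}

\end{document}
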